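\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Heq}{H_{\mathrm{eq}}}
\newcommand{\exEnd}{\hfill$\circ$}

\title{On the dimension of the discontinuity set of a stabilizing feedback\\ when the control space has low-dimensional fibers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jongeneel, Scolamiero and Johansson recently gave necessary conditions for stabilization, in the sense of Filippov, by feedback that is discontinuous on the attractor only. We ask how large the discontinuity set must be when it cannot be confined to the attractor. Consider a continuous control system on $\R^n$ whose control space is a bundle of $m$-dimensional manifolds, $1\le m\le n-2$. Suppose that a locally bounded feedback, continuous off a closed set $D$, keeps a point asymptotically stable under small disturbances in $k$ independent directions. For $k\le m$ the set $D$ can be a single point. For $k=m+1$ we show that its codimension is at most $m+1$. For $k\ge m+2$ the bound drops to $\lfloor m/2\rfloor+1$, and to $\lceil m/2\rceil$ for sphere bundles and vector bundles. Each bound is attained by some system, for all $n$, $m$ and $k$ in its range. The halving comes from an obstruction of van Kampen--Flores type and disappears if polyhedral fibers are allowed. When the velocity depends on the input only, the halved bounds hold without disturbances. We also extend the spherical adversary condition, for compact attractors in $\R^n$ with nonzero Euler characteristic, to discontinuities off the attractor.
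\end{abstract}

\section{Introduction}
Consider $\dot x=u$ on $\R^4$, with $u$ constrained to the unit sphere $\Sph^3$. The feedback $u=-x/|x|$ stabilizes the origin, does so despite small disturbances, and is discontinuous at one point. Now suppose that the actuator has two degrees of freedom instead of three, so that $\dot x=\phi(u)$ with $u$ on a surface. If the surface is the torus $\Sph^1\times\Sph^1\subseteq\R^2\times\R^2$, we can treat the two factors separately, at the price of discontinuities along two planes. Can another surface, or another map $\phi$, reduce these planes to curves? We will see that it cannot. Moreover, if the surface is $\Sph^2$ or $\R^2$, then every stabilizing feedback has a discontinuity set of dimension at least three, whatever $\phi$ is.

The classical obstructions of Brockett~\cite{Brockett} and Coron~\cite{Coron}, and their extensions to compact attractors~\cite{KK,Kvalheim}, concern continuous feedback. For discontinuous feedback and Filippov solutions, Brockett's obstruction persists for the convexified system~\cite{Ryan,CoronRosier,CLS}, which says nothing about the size of the discontinuity set. Jongeneel, Scolamiero and Johansson~\cite{JSJ} make that set, denoted $D$, part of the data of a control system. They study the case where $D$ is the attractor $A\subseteq \R^n$. If $\chi(A)\neq0$, they obtain the \textbf{\textit{spherical adversary condition}}: near $A$, the system must be able to move in every direction of $\Sph^{n-1}$. Discontinuities off $A$ are left open in~\cite[\S4(d)]{JSJ}. Grading these by dimension leads to two questions.

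\medskip\noindent
\textbf{Question A:} \textit{What remains of the spherical adversary condition when the feedback may be discontinuous on a set of codimension $c$?}

\medskip\noindent
\textbf{Question B:} \textit{How large can $c$ be if the sphere $\Sph^{n-1}$ of inputs is replaced by a fiber of smaller dimension $m$?}

\medskip
Question B has content only if the input is needed, as $\dot x=-x$ shows. We therefore ask the feedback to reject disturbances in $k$ directions, which is the usual purpose of discontinuous control~\cite{Utkin}. Alternatively, we assume that the velocity depends on the input only, as in the opening example.

\medskip\noindent
\textbf{Contribution.} Theorem~\ref{thm:adversary} answers Question A: the condition survives for all projections of rank at most $c$. Our main result is the answer to Question B in Table~\ref{tab}. The upper bounds are Theorems~\ref{thm:count} and~\ref{thm:half}, and Theorem~\ref{thm:sharp} shows that every entry is attained. A dimension count suggests the value $m+1$, and this is correct for polyhedral fibers once $k>m$. For manifold fibers, about half of it is lost when $k$ reaches $m+2$, and nothing more is lost after that.

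\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
Fiber $F$ & $k\le m$ & $k=m+1$ & $k\ge m+2$\\\hline
$m$-dimensional polyhedra & $n$ & $m+1$ & $m+1$\\
$m$-dimensional manifolds & $n$ & $m+1$ & $\lfloor m/2\rfloor+1$\\
$\Sph^m$ (sphere bundles) & $n$ & $m+1$ & $\lceil m/2\rceil$\\
$\R^m$ (vector bundles) & $n$ & $m$ & $\lceil m/2\rceil$
\end{tabular}
\caption{The largest codimension of the discontinuity set, for $1\le m\le n-2$ and $1\le k\le n$. The maximum is over all continuous systems on $\R^n$ with a fiber of the given type and all feedbacks that reject $k$ disturbances at the origin (Definition~\ref{def:reject}).}
\label{tab}
\end{table}

Besides~\cite{JSJ}, the closest work in control is that of Baryshnikov~\cite{Baryshnikov}, who bounds from below the topological complexity of discontinuities forced by the global topology of the state space. Our obstruction is local and comes from the fiber. Rifford~\cite{Rifford} constructs stabilizing feedback with a stratified singular set, for a different notion of solution. We are not aware of earlier bounds like those in the last column of Table~\ref{tab}.

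The topological ideas behind Theorem~\ref{thm:half} come from the van Kampen--Flores theorem, by which some $j$-dimensional complexes do not embed in $\R^{2j}$~\cite[Ch.~5]{Matousek}. We append a distance function to a map before looking for coincidences, as in the constraint method of Blagojevi\'c, Frick and Ziegler~\cite{BFZ}. For manifold targets we use the equivariant class of the diagonal, following Conner and Floyd~\cite{CF} and Volovikov~\cite{Volovikov}. The role of the intersection form in the embedding problem is studied by Pat\'ak and Tancer~\cite{PT}. In our setting an arbitrary closed set takes the place of a skeleton's complement, and antipodality is measured by the gradient of an unknown Lyapunov function. We therefore give the argument in full.

\subsection{Control systems}\label{sec:systems}
Let $X\subseteq\R^n$ be open, $n\ge2$. A \textbf{\textit{control system}} consists of a continuous surjection $\mathcal U\to X$ and a continuous map $f:\mathcal U\to\R^n$. Let $N\subseteq X$ be an open neighbourhood of a compact set $A$. A \textbf{\textit{feedback}} is a Borel section $\sigma:N\to\mathcal U$ that is locally bounded, meaning that it maps compact sets into compact sets. The closed-loop vector field is $v:=f\circ\sigma$, and its Filippov regularization~\cite{Filippov} is
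\[
\mathcal F[v](x):=\bigcap_{r>0}\ \bigcap_{Z\text{ null}}\overline{\mathrm{conv}}\,v\big(\{y\in N:|y-x|<r\}\setminus Z\big).
\]
We say that $\sigma$ \textbf{\textit{stabilizes}} $A$ if $A$ is locally asymptotically stable under $\dot x\in\mathcal F[v](x)$. Stability and attractivity always refer to all solutions of the inclusion.

The \textbf{\textit{discontinuity set}} $D$ is the smallest closed subset of $N$ that contains $A$ and off which $\sigma$ is continuous. Its \textbf{\textit{codimension}} is
\[
c:=n-\max\{0,\dim(D\setminus A)\},
\]
where $\dim$ is the covering dimension~\cite{HW}. If $A$ is a point, then $c=n-\dim D$. Hausdorff dimension is at least covering dimension, and our optimal examples are polyhedral, so Table~\ref{tab} is the same for both notions.

\begin{definition}[Disturbance rejection]\label{def:reject}
Let $A=\{0\}$ and let $\mathbb B^k$ be the closed unit ball of $\R^k$. The feedback $\sigma$ \textbf{\textit{rejects $k$ disturbances}} if there is a continuous $G:N\to\R^{n\times k}$ with $\operatorname{rank}G(0)=k$ such that the origin is locally asymptotically stable under
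\begin{equation}\label{eq:robust}
\dot x\in\mathcal F[v](x)+G(x)\mathbb B^k.
\end{equation}
\end{definition}

The matrix $G$ may be as small as we like. When $\mathcal U$ is a fiber bundle with fiber $F$, we trivialize it near the origin and write $f(x,u)$ and $\sigma(x)=(x,\mu(x))$. Manifolds are smooth, second countable and without boundary. Polyhedra are locally finite.

\subsection{Two reference controllers}\label{sec:examples}
Most of our examples have the form
\begin{equation}\label{eq:model}
\dot s=\phi(u),\qquad \dot z=-z,\qquad x=(s,z)\in\R^k\times\R^{n-k},\quad u\in F.
\end{equation}
We define feedbacks off a null set and give them a constant value on it. Suppose that for some $\eta>0$
\begin{equation}\label{eq:criterion}
\langle s,\phi(\mu(x))\rangle\le-2\eta|s|\quad\text{for almost all }x.
\end{equation}
This inequality passes to the Filippov regularization. With $G=\eta(I_k,0)^{\top}$, solutions of~\eqref{eq:robust} then satisfy $\frac{d}{dt}\frac12|x|^2\le-\eta|s|-|z|^2$. So $\mu$ rejects $k$ disturbances.

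\begin{example}[$k\le m$]\label{ex:point}
Let $F$ be any $m$-manifold. Choose a smooth embedding $\iota:\mathbb B^k\to F$ and a smooth $\phi:F\to\R^k$ with $\phi\circ\iota=\mathrm{id}$. Put $\mu(x):=\iota(-s/|x|)$ and $G:=\frac12(I_k,0)^\top$. Along solutions, $|z|$ decays exponentially, and $\frac d{dt}|s|\le\frac12-\frac1{\sqrt2}<0$ when $|s|\ge|z|$ and $x\ne0$. Hence $\max\{|s|,|z|\}$ decreases to zero. This feedback rejects $k$ disturbances and has $D=\{0\}$. It is in the spirit of quasi-continuous sliding mode control~\cite{Levant}.\exEnd
\end{example}

\begin{example}[Unit vector control]\label{ex:unit}
For $k=m+1$, take $F=\Sph^m$, $\phi(u)=u$ and $\mu(x)=-s/|s|$. Then~\eqref{eq:criterion} holds and $c=m+1$. The case $k=n$ is the motivating example of~\cite[\S1.2]{JSJ}. For $k=m+2$, write $m=a+b$ and use one unit vector controller on each factor of $F=\Sph^a\times\Sph^b$. This gives $c=\min\{a,b\}+1$, which is at best $\lfloor m/2\rfloor+1$. Theorem~\ref{thm:half} will show that no other design with manifold fibers does better.\exEnd
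\end{example}

\section{Lyapunov functions and topological tools}\label{sec:tools}
This section collects known results. The following one applies to $\mathcal F[v]$ and to the right-hand side of~\eqref{eq:robust}.

\begin{theorem}[Converse Lyapunov theorem {\cite[Cor.~13]{MT}}, see also~\cite{CLS}]\label{thm:converse}
Let $\Phi:N\rightrightarrows\R^n$ be locally bounded, with closed graph and nonempty convex values. Let the compact set $A$ be locally asymptotically stable under $\dot x\in\Phi(x)$. Then there are an open neighbourhood $B$ of $A$ and a smooth $V:B\to[0,\infty)$ with compact sublevel sets such that $V^{-1}(0)=A$ and $\langle\nabla V(x),y\rangle\le-V(x)$ for all $x\in B$ and $y\in\Phi(x)$.
\end{theorem}

Given such a $V$ and a level $a>0$, put
\[
p:=-\nabla V/|\nabla V|:B\setminus A\to\Sph^{n-1},\qquad M:=V^{-1}(a).
\]
The set $M$ is a compact oriented hypersurface, and for small $a$ it lies in any prescribed neighbourhood of $A$. By the Poincar\'e--Hopf theorem~\cite[\S6]{Milnor},
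\begin{equation}\label{eq:degree}
\deg(p|_M)=\pm\chi\big(V^{-1}([0,a])\big)=\pm\chi(A).
\end{equation}
Here $\chi(A)$ is defined through \v Cech cohomology~\cite[Prop.~1]{KK}; it is the usual Euler characteristic if $A$ is a manifold or a polyhedron. Off $D$ we have $\mathcal F[v](x)=\{v(x)\}$. So, with $G=0$ if there are no disturbances,
\begin{equation}\label{eq:decrease}
\langle p,v\rangle\ge|G^\top p|+V/|\nabla V|\quad\text{on }B\setminus D.
\end{equation}

Homology and cohomology are singular, with coefficients in $\K=\mathbb Q$ or $\K=\Z_2$.

\begin{lemma}[Removing a thin set]\label{lem:thin}
Let $Q$ be a $\K$-orientable $q$-manifold and let $Z\subseteq Q$ be closed, with $\dim Z\le q-d$. Then $H^i(Q)\to H^i(Q\setminus Z)$ is bijective for $i\le d-2$ and injective for $i=d-1$.
\end{lemma}
\begin{proof}
By duality, $H_i(Q,Q\setminus Z)\cong\check H^{q-i}_c(Z)$~\cite[\S6.9]{Spanier}, and this group vanishes for $q-i>\dim Z$. Hence $H^i(Q,Q\setminus Z)=0$ for $i<d$. Now use the exact sequence of the pair.
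\end{proof}

\begin{lemma}[Maps of nonzero degree]\label{lem:degree}
Let $g:Q'\to Q$ be a proper map of $\K$-oriented $q$-manifolds whose degree over every component of $Q$ is nonzero in $\K$. Then $g^*$ is injective on cohomology.
\end{lemma}
\begin{proof}
Let $0\ne\alpha\in H^i(Q)$. By Poincar\'e duality there is a class $\beta\in H_c^{q-i}(Q)$, supported in one component, with $\int\alpha\smile\beta\ne0$. Then $\int g^*\alpha\smile g^*\beta=\deg(g)\int\alpha\smile\beta\neq0$.
\end{proof}

\noindent\textbf{Equivariant cohomology.} For a space $Y$ with an involution, let
\[
\Heq^*(Y):=H^*\big((\Sph^\infty\times Y)/\Z_2;\Z_2\big),
\]
and similarly for invariant pairs. Let $w\in\Heq^1(Y)$ be the pullback of the generator of $H^1(\R\mathbb P^\infty;\Z_2)$. It is preserved by equivariant maps. We use three standard facts; see, \textit{e.g.},~\cite[Ch.~III]{tomDieck}.
\begin{enumerate}
\item[(E1)] If the involution acts freely on a manifold $Y$, then $\Heq^*(Y)=H^*(Y/\Z_2)$. On the antipodal sphere $\Sph^{k-1}$ we have $w^{k-1}\ne0$ and $w^k=0$.
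\item[(E2)] For spaces and for pairs, $\Heq^{i-1}\xrightarrow{\,w\,}\Heq^i\to H^i$ is exact. The second arrow forgets the involution.
\item[(E3)] Let $Q$ be a $q$-manifold and let the involution exchange the factors of $Q\times Q$. The diagonal $\Delta$ has a Thom class in $\Heq^q(Q\times Q,(Q\times Q)\setminus\Delta)$. Forgetting the involution gives the ordinary Thom class. Its restriction to a point of $\Delta$ is $w^q$, since the involution acts by $-1$ on the normal space.
\end{enumerate}

\section{A projected spherical adversary condition}\label{sec:adversary}
For a linear subspace $E\subseteq\R^n$, let $P_E$ be the orthogonal projection onto $E$ and put $S(E):=E\cap\Sph^{n-1}$. We state the following lemma for a general vector field $y$, because we will use it twice.

\begin{lemma}\label{lem:project}
Suppose that $\deg(p|_M)\ne0$ in $\K$ and that $1\le\dim E\le c$. Let $T\subseteq B\setminus A$ be an open set containing $M\cap p^{-1}(S(E))$. Let $y:T\setminus D\to\R^n$ be bounded and continuous, with $\langle p,y\rangle\ge\eta$ for some $\eta>0$. Then there is an open $T'\subseteq T$ such that $P_Ey$ maps $T'\setminus D$ into $E\setminus\{0\}$ and induces an injection on cohomology.
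\end{lemma}
\begin{proof}
Let $L\ge\eta$ be a bound for $|y|$, and put $T':=\{x\in T:|p(x)-P_Ep(x)|<\eta/L\}$. Then $P_Ep\ne0$ on $T'$. On $T'\setminus D$ we have
\[
\langle P_Ep,P_Ey\rangle=\langle p,y\rangle-\langle p-P_Ep,y\rangle>0 .
\]
So $P_Ey$ and $P_Ep$ are homotopic, along straight lines, as maps $T'\setminus D\to E\setminus\{0\}$.

The set $W:=\Sph^{n-1}\setminus\big(E^\perp\cup p(M\setminus T')\big)$ is open and contains $S(E)$. The map $P_E:W\to E\setminus\{0\}$ restricts to a homotopy equivalence on $S(E)$, so it is injective on cohomology. So is $p:M\cap p^{-1}(W)\to W$, by Lemma~\ref{lem:degree}. Since $M\cap p^{-1}(W)\subseteq T'$, the map $P_Ep:T'\to E\setminus\{0\}$ is injective on cohomology. Finally, $E\setminus\{0\}$ has no cohomology above degree $c-1$. By Lemma~\ref{lem:thin}, injectivity survives the removal of $D$.
\end{proof}

\begin{theorem}[A projected spherical adversary condition]\label{thm:adversary}
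Let $\sigma$ stabilize a compact set $A$ with $\chi(A)\ne0$, and let its discontinuity set $D$ have codimension $c$. Let $N'\subseteq N$ be a neighbourhood of $A$ and let $E$ be a subspace with $1\le\dim E\le c$. Then for every $e\in S(E)$ there is an $x\in N'\setminus D$ such that $P_Ef(\sigma(x))$ is a positive multiple of $e$.
\end{theorem}
\begin{proof}
Choose $M$ in the interior of $N'$, and let $T$ be an open neighbourhood of $M$ with compact closure in $(N'\cap B)\setminus A$. By~\eqref{eq:degree} and~\eqref{eq:decrease}, Lemma~\ref{lem:project} applies with $y=v$ and $\K=\mathbb Q$. A map to a sphere that is injective on cohomology is surjective, since a punctured sphere is contractible.
\end{proof}

For $D=A$ and $E=\R^n$, this is the spherical adversary condition of~\cite[\S3]{JSJ}. The next example shows that the restriction $\dim E\le c$ is sharp. It is also the building block for \S\ref{sec:sharp}.

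\begin{example}[Sparse inputs]\label{ex:sparse}
For $0\le j\le k-2$, let $Q_j\subseteq\R^k$ be the set of vectors with $\|q\|_1=1$ and at most $j+1$ nonzero entries. It is a compact $j$-dimensional polyhedron. For $s\in\R^k$, let $\theta(s)$ be the $(j+2)$-th largest of $|s_1|,\dots,|s_k|$, and define
\[
t_i(s):=\operatorname{sgn}(s_i)\max\{|s_i|-\theta(s),0\},\qquad \nu(s):=-t(s)/\|t(s)\|_1\in Q_j .
\]
The map $t$ is continuous. It vanishes exactly where the $j+2$ largest moduli coincide, which is a closed polyhedral set $D_j$ of codimension $j+1$. So $\nu$ is continuous off $D_j$. There, an index with $|s_i|$ maximal has $|\nu_i|\ge1/(j+1)$, and all products $s_i\nu_i$ are nonpositive. Hence
\begin{equation}\label{eq:sparse}
\langle s,\nu(s)\rangle\le-\frac{|s|}{(j+1)\sqrt k}\qquad(s\notin D_j).
\end{equation}
Thus $\nu$ stabilizes the origin of $\dot s=u$, $u\in Q_j$, with $c\ge j+1$. On the other hand, the projection of an input onto the first $j+2$ coordinates is never a positive multiple of $(1,\dots,1)$. By Theorem~\ref{thm:adversary}, no stabilizing feedback has $c\ge j+2$.\exEnd
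\end{example}

\section{Fibers of dimension \texorpdfstring{$m$}{m}}\label{sec:main}
We turn to Question B. From here on, coefficients are in $\Z_2$.

\begin{assumption}\label{ass}
The control space is a fiber bundle with fiber $F$, the target is $A=\{0\}$, and one of the following holds.
\begin{enumerate}[(i)]
\item The feedback rejects $k\ge1$ disturbances.
\item In the chosen trivialization $f(x,u)$ does not depend on $x$, and the feedback stabilizes the origin. In this case we put $k:=n$.
\end{enumerate}
\end{assumption}

The assumption lets us freeze the state. Write $\phi(u):=f(0,u)$.

\begin{lemma}\label{lem:freeze}
Under Assumption~\ref{ass}, there are a punctured ball $R=\{0<|x|<r\}\subseteq B$, a level set $M\subseteq R$, a $k$-dimensional subspace $E$, an open set $T\subseteq R$ containing $M\cap p^{-1}(S(E))$, and constants $L\ge\eta>0$ such that
\begin{equation}\label{eq:margin}
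\langle p(x),\phi(\mu(x))\rangle\ge\eta\quad\text{and}\quad|\phi(\mu(x))|\le L\qquad\text{for all }x\in T\setminus D.
\end{equation}
Moreover, $\deg(p|_M)=\pm1$.
\end{lemma}
\begin{proof}
Near the origin, $\mu$ takes values in a compact set $F_0\subseteq F$. This provides $L$. The degree is given by~\eqref{eq:degree}.

In case (i), let $V$ be a Lyapunov function for~\eqref{eq:robust}. Put $E:=\operatorname{im}G(0)$ and $4\eta:=\min_{q\in S(E)}|G(0)^\top q|>0$. Choose $r$ so small that $\|G(x)-G(0)\|\le\eta$ and $|f(x,u)-\phi(u)|\le\eta$ for $|x|<r$ and $u\in F_0$. Take any level set $M\subseteq R$ and put $T:=\{x\in R:|G(0)^\top p(x)|>3\eta\}$. Then~\eqref{eq:decrease} gives~\eqref{eq:margin}.

In case (ii), take $r$ small, $M\subseteq R$, $E:=\R^n$ and $0<\eta<\min_MV/|\nabla V|$. Put $T:=\{x\in R:V(x)/|\nabla V(x)|>\eta\}$ and use~\eqref{eq:decrease} again.
\end{proof}

The first bound is the one suggested by counting dimensions.

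\begin{theorem}[Polyhedral fibers]\label{thm:count}
Let Assumption~\ref{ass} hold, where $F$ is an $m$-dimensional polyhedron (\textit{e.g.}, a manifold), $1\le m\le n-2$ and $k\ge m+1$. Then $c\le m+1$. If $F=\R^m$, then $c\le m$.
\end{theorem}
\begin{proof}
Suppose that $c\ge m+1$. Take the data of Lemma~\ref{lem:freeze} and a subspace $E'\subseteq E$ of dimension $m+1$. Let $F^*:=\{u\in F:P_{E'}\phi(u)\neq0\}$. By Lemma~\ref{lem:project} with $y=\phi\circ\mu$, the composition
\[
T'\setminus D\xrightarrow{\ \mu\ }F^*\xrightarrow{\ P_{E'}\phi\ }E'\setminus\{0\}\simeq\Sph^m
\]
is injective on cohomology. So some $\beta\in H^m(F^*)$ has $\mu^*\beta\ne0$. This is impossible for $F=\R^m$, whose open subsets have no cohomology in degree $m$.

In general, $H_{m+1}(F,F^*)=0$, because every relative cycle is carried by a pair of compact subpolyhedra of dimension at most $m$. Hence $\beta$ extends to $F$, and $\mu^*\beta$ extends to $R\setminus D$. It follows that $H^m(R\setminus D)\ne0$, whereas $H^m(R)=H^m(\Sph^{n-1})=0$. By Lemma~\ref{lem:thin}, this excludes $c\ge m+2$.
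\end{proof}

\subsection{Manifold fibers}
The next proof uses only one consequence of~\eqref{eq:margin}: the same input cannot be applied at two points of $T$ where the Lyapunov gradients have nearly opposite directions. We therefore work with \emph{pairs} of states. It turns out that we need to discard only those pairs of which \emph{both} members lie in $D$. They form a set of codimension at least $2c$, and this is the source of the factor one half.

\begin{theorem}[Half of the codimension is lost]\label{thm:half}
Let Assumption~\ref{ass} hold, where $F$ is a manifold of dimension $m\ge1$ and $k\ge m+2$. Then
\[
c\le\lfloor m/2\rfloor+1 .
\]
If $m$ is even and the intersection form on $H_{m/2}(F;\Z_2)$ vanishes, then $c\le m/2$. In particular, $c\le\lceil m/2\rceil$ for $F=\Sph^m$ and for $F=\R^m$.
\end{theorem}
\begin{proof}
Note that $m\le n-2$, since $k\le n$. If the theorem fails, then
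\begin{equation}\label{eq:contrary}
2c\ge m+2,\quad\text{and in case of equality the intersection form on $H_{m/2}(F)$ vanishes.}
\end{equation}
In particular, $c\ge2$. Take the data of Lemma~\ref{lem:freeze}. Put $\rho(x):=\operatorname{dist}(x,D)$ and
\begin{gather*}
Y:=R\setminus D,\qquad \Omega:=(R\times R)\setminus(D\times D),\\
Z:=\{(x,y)\in\Omega:\rho(x)=\rho(y)\},\qquad C:=\{(x,y)\in Z:\mu(x)=\mu(y)\}.
\end{gather*}
On $Z$ both distances are positive, so $Z\subseteq Y\times Y$. As $\mu$ is continuous on $Y$, both $Z$ and $C$ are closed in $\Omega$. The sets $\Omega$, $Z$ and $C$ are invariant under the involution $(x,y)\mapsto(y,x)$.

We have $R\simeq\Sph^{n-1}$ and $\dim(D\times D)\le2n-2c$. Lemma~\ref{lem:thin}, applied in $R$ and in $R\times R$, gives
\begin{equation}\label{eq:connectivity}
\widetilde H_i(Y)=0\quad(i\le c-2),\qquad\widetilde H^i(\Omega)=0\quad(i\le m).
\end{equation}
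In particular, $Y$ is nonempty and connected. Fix $x_0\in Y$ and put $o:=(x_0,x_0)$.

\smallskip
\textit{Step 1: a class supported on $C$.} Consider the $(m+1)$-manifold $\widehat F:=(0,\infty)\times F$ and the map $h:=(\rho,\mu):Y\to\widehat F$. The preimage of the diagonal of $\widehat F\times\widehat F$ under $h\times h$ is $C$. So the Thom class from (E3) pulls back to an element of
\[
\Heq^{m+1}\big(Y\times Y,(Y\times Y)\setminus C\big)\cong\Heq^{m+1}(\Omega,\Omega\setminus C),
\]
where the isomorphism is excision. Let $\delta\in\Heq^{m+1}(\Omega)$ be its image. Then $\delta$ vanishes on $\Omega\setminus C$, and its restriction to $o$ is $w^{m+1}$.

\smallskip
\textit{Step 2: the image of $\delta$ in ordinary cohomology is zero.} Let $\gamma\in H^m(Y\times Y)$ be the pullback under $\mu\times\mu$ of the class of the diagonal of $F\times F$. For $a\in H_i(Y)$ and $b\in H_{m-i}(Y)$, the value $\gamma(a\times b)$ is the intersection number of $\mu_*a$ and $\mu_*b$. Let $0<i<m$. By~\eqref{eq:connectivity}, $a$ and $b$ can both be nonzero only if $i\ge c-1$ and $m-i\ge c-1$. By~\eqref{eq:contrary}, this forces $2c=m+2$ and $i=m/2$, and then the intersection number is zero. The K\"unneth formula therefore gives
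\[
\gamma=\gamma_1\times1+1\times\gamma_2,\qquad\gamma_1,\gamma_2\in H^m(Y).
\]

Now $\Omega\setminus Z$ is the disjoint union of the open sets
\[
\Omega_+:=\{\rho(x)>\rho(y)\}\subseteq Y\times R,\qquad\Omega_-:=\{\rho(x)<\rho(y)\}\subseteq R\times Y .
\]
Their indicator functions have the same coboundary $\tau\in H^1(\Omega,\Omega\setminus Z)$. On $Y\times Y$, the class $\tau$ is the pullback under $\rho\times\rho$ of the Thom class of the diagonal of $(0,\infty)\times(0,\infty)$. Thom classes are multiplicative. Hence the ordinary class of $\delta$ is the image in $H^{m+1}(\Omega)$ of
\[
\tau\smile\gamma\in H^{m+1}\big(Y\times Y,(Y\times Y)\setminus Z\big)\cong H^{m+1}(\Omega,\Omega\setminus Z).
\]
Let $\gamma'\in H^m(\Omega\setminus Z)$ be equal to $\gamma_1\times1$ on $\Omega_+$ and to $1\times\gamma_2$ on $\Omega_-$. The coboundary of $\gamma'$ restricts on $Y\times Y$ to $\tau\smile(\gamma_1\times1)+\tau\smile(1\times\gamma_2)=\tau\smile\gamma$. By exactness, $\tau\smile\gamma$ maps to zero in $H^{m+1}(\Omega)$.

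\smallskip
\textit{Step 3: $w^{m+1}=0$ on $\Omega\setminus C$.} By~\eqref{eq:connectivity}, (E2) and induction on $i$, we have $\Heq^i(\Omega,o)=0$ for $i\le m$. Using (E2) once more, the map
\[
\Heq^{m+1}(\Omega,o)\to H^{m+1}(\Omega,o)=H^{m+1}(\Omega)
\]
is injective. The class $\delta+w^{m+1}$ vanishes at $o$ by Step 1, so it comes from $\Heq^{m+1}(\Omega,o)$. It vanishes in ordinary cohomology by Step 2. Hence $\delta=w^{m+1}$ on $\Omega$, and the claim follows from Step 1.

\smallskip
\textit{Step 4: pairs with nearly opposite gradients.} Let
\[
\mathcal O:=\{(x,y)\in T\times T:|p(x)+p(y)|<\eta/L\}.
\]
This is an invariant open set on which the involution acts freely. It does not meet $C$. Indeed, at a common point,~\eqref{eq:margin} would give
\[
2\eta\le\langle p(x)+p(y),\phi(\mu(x))\rangle<\eta .
\]
By Step 3, $w^{m+1}$ vanishes on $\mathcal O\setminus(D\times D)$. The image of $\mathcal O\cap(D\times D)$ in the $2n$-manifold $\mathcal O/\Z_2$ is closed and has dimension at most $2n-2c$. Since $m+1\le2c-1$, Lemma~\ref{lem:thin} and (E1) show that $w^{m+1}=0$ on all of $\mathcal O$.

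\smallskip
\textit{Step 5: $w^{k-1}\ne0$ on $\mathcal O$.} The set $W:=\Sph^{n-1}\setminus p(M\setminus T)$ is open and contains $S(E)$. Put
\[
\mathcal N:=\{(q,q')\in W\times W:|q+q'|<\eta/L\},\qquad\mathcal O_M:=(M\times M)\cap(p\times p)^{-1}(\mathcal N)\subseteq\mathcal O .
\]
The involution acts freely on $\mathcal N$. Since $\mathcal N$ contains the antipodal sphere $\{(q,-q):q\in S(E)\}$, we have $w^{k-1}\ne0$ on $\mathcal N$. The map $p\times p$ induces a proper map of $(2n-2)$-manifolds $\mathcal O_M/\Z_2\to\mathcal N/\Z_2$. If $(q,q')\in\mathcal N$ is a pair of regular values of $p|_M$, its orbit is a regular value with
\[
\#\big(M\cap p^{-1}(q)\big)\cdot\#\big(M\cap p^{-1}(q')\big)
\]
preimages. This number is odd, because $\deg(p|_M)=\pm1$. By Lemma~\ref{lem:degree}, $w^{k-1}\ne0$ on $\mathcal O_M$, and hence on $\mathcal O$.

As $m+1\le k-1$, Steps 4 and 5 contradict each other.
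\end{proof}

\begin{remark}[Sphere bundles and vector bundles]
If $F\subseteq\Sph^m$, then Steps 1--3 can be replaced by one observation. The map $(x,y)\mapsto\rho(x)\mu(x)-\rho(y)\mu(y)\in\R^{m+1}$ is continuous, changes sign under the involution, and has no zero on $\Omega\setminus C$. Normalizing it gives an equivariant map to $\Sph^m$, where $w^{m+1}=0$.\exEnd
\end{remark}

\subsection{Sharpness}\label{sec:sharp}
To attain the bounds, we place the sparse feedback of Example~\ref{ex:sparse} inside the fiber.

\begin{theorem}[All bounds are attained]\label{thm:sharp}
Let $1\le m\le n-2$ and $1\le k\le n$. Each entry of Table~\ref{tab} is the maximum of $c$ over the corresponding systems and over their feedbacks that reject $k$ disturbances. In the last three rows it is attained by a smooth system. Moreover, let $k\ge m+2$ and fix an $m$-manifold $F$ such that $m$ is odd or the intersection form on $H_{m/2}(F;\Z_2)$ vanishes. Then the maximum over systems with fiber $F$ is $\lceil m/2\rceil$.
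\end{theorem}
\begin{proof}
The upper bounds are $c\le n$ and Theorems~\ref{thm:count} and~\ref{thm:half}. Example~\ref{ex:point} attains the first column. Example~\ref{ex:unit} attains the second column in the first three rows.

For the other entries, suppose that $0\le j\le k-2$ and that $\iota:Q_j\to F$ is a topological embedding. Put $3\eta:=1/((j+1)\sqrt k)$. By Tietze's theorem, $\iota^{-1}$ extends to a continuous map $\phi:F\to\R^k$. If $F$ is a manifold, replace $\phi$ by a smooth map within distance $\eta$ of it. By~\eqref{eq:sparse}, the feedback $\mu(s,z):=\iota(\nu(s))$ for system~\eqref{eq:model} satisfies~\eqref{eq:criterion}. So it rejects $k$ disturbances. It is continuous off $D_j\times\R^{n-k}$, so $c\ge j+1$. It remains to choose $j$ and $\iota$.
\begin{enumerate}[(a)]
\item For polyhedral fibers and $k\ge m+2$, take $j=m$ and $F=Q_m$.
\item For $F=\R^m$ and $k=m+1$, take $j=m-1$. The set $Q_{m-1}$ is a proper subset of the topological $m$-sphere $\{\|q\|_1=1\}$, so it embeds in $\R^m$.
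\item For any $m$-manifold $F$ and $k\ge m+2$, take $j=\lceil m/2\rceil-1$. Then $2j+1\le m$, so by general position $Q_j$ embeds in a chart of $F$.
\item For $m=2j$ and $k\ge m+2$, we need some $2j$-manifold that contains $Q_j$. The following construction is classical. A generic piecewise linear map $Q_j\to\R^{2j}\subseteq\Sph^{2j}$ is an embedding except for finitely many transverse double points, which lie in the interiors of $j$-simplices. Around each double point, remove a small ball that meets the image in two coordinate discs. From $\Sph^j\times\Sph^j$, remove a similar ball around the point where $\Sph^j\times\{*\}$ and $\{*\}\times\Sph^j$ cross. Glue the two boundaries so that the boundaries of the discs match. What remains of the two factor spheres is a pair of disjoint discs, and these replace the pair removed from $Q_j$. This embeds $Q_j$ in a connected sum of copies of $\Sph^j\times\Sph^j$.
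\end{enumerate}
For odd $m$ we have $\lfloor m/2\rfloor+1=\lceil m/2\rceil$, so these cases cover all the claims.
\end{proof}

For $k=n$, system~\eqref{eq:model} is $\dot x=\phi(u)$. In view of Assumption~\ref{ass}(ii), the last column of Table~\ref{tab} is therefore also the exact answer for plain stabilization of such systems. For instance, the fiber $\Sph^{n-1}$ allows $\dim D=0$. With the fiber $\Sph^{n-2}$, $n\ge3$, the least possible dimension of $D$ is $\lfloor n/2\rfloor+1$.

\begin{example}[Rank-one inputs]\label{ex:veronese}
Let $x$ be a traceless symmetric $3\times3$ matrix, so that $n=5$, and consider
\[
\dot x=uu^\top-\tfrac13I,\qquad |u|=1 .
\]
The velocities form the Veronese surface, familiar from the theory of tight embeddings~\cite{Kuiper}. First regard the input as the line spanned by $u$, so that $F=\R\mathbb P^2$. Let $\mu(x)$ be the eigenline of the smallest eigenvalue of $x$, wherever that eigenvalue is simple. For the Frobenius inner product we get $\langle x,\dot x\rangle=\lambda_{\min}(x)\le-|x|/\sqrt6$, so $\mu$ stabilizes the origin. The smallest eigenvalue is multiple on the three-dimensional cone $\{t(uu^\top-\frac13I):t\ge0,\ |u|=1\}$. Hence $c=2$, which is optimal by Theorem~\ref{thm:half}.

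If instead the input is the vector $u\in\Sph^2$, the velocities are the same. Yet Theorem~\ref{thm:half} now gives $\dim D\ge4$ for every stabilizing feedback.\exEnd
\end{example}

\section{Discussion and conclusion}
\begin{enumerate}[(a)]
\item (On Assumption~\ref{ass}): It cannot be replaced in Theorem~\ref{thm:half} by the requirement that $f$ has no zeros. The unit vector controller of Example~\ref{ex:unit} has $f\ne0$ everywhere and $c=m+1$, for every $n>m$.

\item (On individual systems): The upper bounds hold for every system that satisfies Assumption~\ref{ass}, while sharpness refers to the best system with a given type of fiber. A particular system may force a larger discontinuity set, or admit no stabilizing feedback. We do not determine the optimum for each individual system.

\item (On even-dimensional fibers): Let $k\ge m+2$ and let $F$ have a nonzero middle intersection form. By Theorem~\ref{thm:half} and case (c) in the proof of Theorem~\ref{thm:sharp}, the best codimension for the fiber $F$ is $m/2$ or $m/2+1$. We do not know in general which of the two occurs. In particular, we do not know whether a fixed compact $F$ can achieve $m/2+1$ for arbitrarily large $k$.

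\item (On other attractors and other solutions): Theorem~\ref{thm:adversary} covers compact attractors with $\chi(A)\neq0$, whereas \S\ref{sec:main} treats points only. All our obstructions use a smooth Lyapunov function. They make no claim about Carath\'eodory or sample-and-hold stabilization, for which such a function need not exist.
\end{enumerate}

\end{document}
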